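# A Trade-Off Between Cache Size and Kernel Evaluations for Singly Linearly-Constrained Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** When the Hessian of a dense quadratic program cannot be stored, its columns are recomputed, and a cache is used to limit the recomputation. We study how much a given memory can save in the worst case. The problems are convex quadratic programs with $n$ variables, one linear equality, finite bounds and $L$-bit integer data, where $L\ge\log_2(2n)$. For every $M\le n$ we give a randomized algorithm that uses $O(nML)$ bits, the order of the space taken by $M$ columns. It finds a feasible $2^{-L}$-optimal point in an expected $O((n/M)^{3/2}L\log^2 n)$ sweeps over the Hessian. No assumption on conditioning is made, and all rounding errors are accounted for. The expected running time is polynomial for $M\le\sqrt n$. For larger $M$ the algorithm uses an exponential-time search, and a polynomial-time variant takes $O(nM^{-1/2}L\log^3n)$ sweeps. Conversely, every algorithm that has $S\ge n$ bits and reads the columns in a fixed order needs $\Omega((n^2/S)^{1/4})$ sweeps.

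**Keywords** Large scale optimization · Kernel cache · Memory-bounded algorithms · Support vector machines

## 1 Introduction

This paper concerns the problem

$$\min\ f(x)=\tfrac12x^TQx+c^Tx\qquad\text{s.t.}\quad a^Tx=b,\quad l\le x\le u,\tag{1}$$

where $n\ge2$, $Q\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, $l<u$, and the feasible set is nonempty. The data are integers of absolute value at most $2^L$, with $L\ge\log_2(2n)$. We seek a feasible point with $f(x)\le f^*+2^{-L}$, where $f^*$ is the optimal value.

The main example is the training of a support vector machine (SVM). There $Q$ is a dense kernel matrix that is too large to store, and evaluating its columns dominates the cost. Training codes therefore keep a cache (Refs. [3, 4]). Lin, Lucidi, Palagi, Risi and Sciandrone (Ref. [1], see also Ref. [2]) designed a convergent decomposition scheme that is free to exploit the cache, and they observed fewer column evaluations in experiments. Their work leaves a quantitative question: *how many column evaluations are needed when the memory has room for $M$ columns?*

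We use the following model. A *sweep* presents the columns $1,\dots,n$ of $Q$ once, in this order. Memory is measured in bits, includes all working storage, and may hold any information. The answer is produced after the last sweep. Counting bits is essential, since one exact real number could encode the whole matrix.

The known iteration bounds for decomposition methods depend polynomially on the inverse accuracy or on a condition number, and they do not improve with $M$ (Refs. [5, 6]). An interior-point method with block conjugate gradients (Ref. [7]) takes about $\sqrt n\,(n/M)L$ sweeps in exact arithmetic. This has two defects. The factor $\sqrt n$ remains even if a fixed fraction of $Q$ fits in memory. Moreover, the finite-precision analysis of block Krylov methods in Ref. [8] uses a word length that grows with the number $n/M$ of steps, which cancels the saving in memory.

In the bit model, Liu, Nguyen and Yang (Ref. [9]) solve one linear system in nearly linear space at the cost of about $n^2$ matrix-vector products. Kelner (Ref. [10]) solves one system at the bit cost of about $n$ products. The streaming interior-point method of Ref. [11] uses quadratic space. We know of no earlier bound for (1) that is polynomial in $n/M$ and $L$.

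We prove such a bound. The results are as follows.

- With $O(nML)$ bits, Problem (1) is solved in an expected $O((n/M)^{3/2}L\log^2n)$ sweeps (Theorem 6.1). Thus, for $L=O(\log n)$, a memory smaller than the Hessian by any polylogarithmic factor permits a polylogarithmic number of sweeps. The expected time is polynomial for $M\le\sqrt n$ and $2^{O(nL)}$ otherwise. For $M>\sqrt n$, a polynomial-time variant takes $O(nM^{-1/2}L\log^3n)$ sweeps.
- With the same memory, and the same distinction in running time, $M$ linear systems with a common integer matrix $H\succeq I$ are solved to high accuracy in an expected $O(n/M)$ sweeps in total (Proposition 3.2).
- With $S\ge n$ bits, $\Omega(\min\{\sqrt\kappa,(n^2/S)^{1/4}\})$ sweeps are necessary for instances with condition number at most $\kappa$, whatever the running time (Theorem 6.2).

For $L=O(\log n)$ and unrestricted running time, the worst-case number of sweeps therefore lies, up to logarithmic factors, between $(n/M)^{1/4}$ and $(n/M)^{3/2}$. We do not determine the exact exponent.

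Several ingredients come from earlier work. The divergence and the monotonicity estimates of Sect. 2 follow Permenter (Ref. [13]). Ref. [12] solves linear programs in matrix multiplication time by applying coordinate mirror descent to a nonlinear equation set up with one full matrix inverse. Our recentering step is of the same kind, but it holds only $M$ random combinations of the columns of the inverse at a time. The linear solver uses Dixon's lifting (Ref. [14]) on a matrix made congruent to the identity. We believe that this device is the one behind Ref. [10], and we do not claim it. What we add is a lattice reconstruction that needs only $O(n/M)$ digits. It is an integer counterpart of the block Wiedemann method (Ref. [15]); Ref. [16] uses lattices to reconstruct a scalar denominator. The lower bound adapts round elimination (Ref. [21]). A $\sqrt\kappa$ round bound for distributed algorithms with a restricted form of update is given in Ref. [20].

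Section 2 collects facts about the central path. Section 3 gives the linear solver and Sect. 4 the recentering step. The algorithm is stated in Sect. 5 and analyzed in Sect. 6, and Sect. 7 applies it to SVM training. Appendix A bounds the space of some integer computations, and Appendix B proves the lower bound.

## 2 Notation and Preliminary Results

The vector of ones is $e$. Products, quotients and powers of vectors are componentwise, and $\|\cdot\|$ is the Euclidean or spectral norm. A quantity is *moderate* if its absolute value is at most $2^{O(L)}$. A *word* has $O(L)$ bits.

For $z\in[-1,1]^n$ put $x(z)=(l+u)/2+(u-l)z/2$ and

$$\varphi(z)=f(x(z))+2^{7L}\big(a^Tx(z)-b\big)^2=\tfrac12z^T\hat Qz+\hat c^Tz+\text{const}.$$

The entries of $4\hat Q$ and $4\hat c$ are moderate integers. Also $\hat Q\succeq0$, and a sweep over $Q$ provides a sweep over $\hat Q$.

**Proposition 2.1** *From $z\in[-1,1]^n$ with $\varphi(z)\le\min_{[-1,1]^n}\varphi+2^{-L-1}$ one obtains, without reading $Q$, a feasible point $x'$ of (1) with $f(x')\le f^*+2^{-L}$.*

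*Proof* Let $x=x(z)$ and $\beta=|a^Tx-b|$. Take the coordinates with $a_i\ne0$ one at a time, and move each toward the bound that reduces the violation, stopping when $a^Tx'=b$. Equality is reached because (1) is feasible. Since these $|a_i|$ are at least $1$, we have $\|x'-x\|_1\le\beta$. On the box $\|\nabla f\|_\infty\le2^{3L}$, so

$$f(x')\le\varphi(z)-2^{7L}\beta^2+2^{3L}\beta\le\varphi(z)+2^{-L-2}.$$

Finally, $\min\varphi\le f^*$. □

Let $N=2n$ and $G=[I,-I]^T\in\mathbb R^{N\times n}$. For $\tau>0$ define

$$\mathcal L_\tau=\{(y,s):\ y=e+Gz,\ \ G^Ts=\tau\nabla\varphi(z)\ \text{ for some }z\in\mathbb R^n\}.$$

If $(y,s)\in\mathcal L_\tau$ and $(y',s')\in\mathcal L_{\tau'}$, then

$$(y-y')^T(s/\tau-s'/\tau')=(z-z')^T\hat Q(z-z')\ge0.\tag{2}$$

If $y,s\ge0$, then $z\in[-1,1]^n$, and convexity gives

$$\varphi(z)-\min\varphi\le y^Ts/\tau.\tag{3}$$

Let $z(\tau)$ minimize $\tau\varphi(z)-\sum_i\log(e+Gz)_i$, and put $y(\tau)=e+Gz(\tau)$. Then $(y(\tau),1/y(\tau))\in\mathcal L_\tau$. This means that $y_i+y_{n+i}=2$ and $1/y_i-1/y_{n+i}=\tau\nabla_i\varphi$. We shall only use $\tau\le8N2^L$. Hence there is a power of two $\omega\le1$, with $1/\omega$ moderate, such that $y(\tau)\in[\omega,2]^N$ for all these $\tau$.

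For positive vectors define

$$D(y,y')=\sum_i\psi(y_i/y_i'),\qquad\psi(t)=t+1/t-2.$$

The function $D$ is symmetric, nonnegative and convex in each argument.

**Proposition 2.2**

(i) *If $D(y,y')\le1$, then $D(y,y'')\le2D(y,y')+3D(y',y'')$.*

(ii) *If $\tau'\ge\tau$, then $D(y(\tau),y(\tau'))\le N(\tau'/\tau-1)^2$.*

*Proof* Assertion (i) follows from $\psi(st)+\psi(s/t)=2\psi(s)+2\psi(t)+\psi(s)\psi(t)$. For (ii), put $t_i=y_i(\tau')/y_i(\tau)$. Inequality (2) becomes $\sum_i\psi(t_i)\le(\tau'/\tau-1)\sum_i(1-t_i)$. Now use $1-t\le\sqrt{\psi(t)}$ and the Cauchy–Schwarz inequality. □

Fix $\tau$ and an estimate $w\in[\omega,2]^N$ of $y(\tau)$. For $\xi,\sigma\in\mathbb R^N$ set

$$E=\operatorname{diag}(w)^{-1}G,\qquad H=\tau\hat Q+E^TE,\qquad d(\xi,\sigma)=E^T(\xi+\sigma-1/w)-\tau\hat c,\tag{4}$$

$$r(\xi,\sigma)=\xi-1/w-EH^{-1}d(\xi,\sigma).\tag{5}$$

The matrix $E^TE$ is diagonal, $H\succeq I/2$, and $r$ is affine. Substitution, with $z=H^{-1}d(\xi,\sigma)$, shows that

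$$\big(w(\xi-r),\ (\sigma+r)/w\big)\in\mathcal L_\tau.\tag{6}$$

We write $\xi^*=y(\tau)/w$, $\ \alpha^*=\xi^*-1/\xi^*$ and $\Delta=D(w,y(\tau))$.

**Proposition 2.3**

(i) *Let $\xi>0$, $\alpha=\xi-1/\xi$ and $r=r(\xi,1/\xi)$. Then*

$$D(\xi,\xi^*)+\|r\|^2\le(\alpha-\alpha^*)^Tr.\tag{7}$$

*In particular, $\|r\|\le\|\alpha-\alpha^*\|$.*

(ii) *We can write $\alpha^*=v^*+h^*$ with $\|v^*\|^2\le4\Delta$ and $\|h^*\|_1=\Delta$.*

(iii) *If $\|r(e,e)\|\le1/4$, then $\Delta\le1$. If $\Delta\le0.01$, then $\|r(e,e)\|\le0.21$.*

*Proof* Apply (2) to the pair (6) and the central pair. This gives $(\xi-\xi^*-r)^T(1/\xi-1/\xi^*+r)\ge0$, which expands to (7).

If $\xi_i^*\ge1$, take $h_i^*=\psi(\xi_i^*)$ and $v_i^*=2(1-1/\xi_i^*)$. Then $(v_i^*)^2\le4\psi(\xi_i^*)$. If $\xi_i^*<1$, apply these formulas to $1/\xi_i^*$ and change both signs. This proves (ii).

For $\xi=e$, assertions (i) and (ii) give $\Delta\le(2\sqrt\Delta+\Delta)\|r\|$. They also give $\|r\|^2\le\|\alpha^*\|^2\le\Delta(\Delta+4)$, because $(t-1/t)^2=\psi(t)(\psi(t)+4)$. Both parts of (iii) follow. □

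## 3 Blocks of Linear Systems in Limited Memory

The notation of this section is local. Let $U\ge100n$ be a power of two, and let $1\le m\le n$. Let $H\in\mathbb Z^{n\times n}$ be symmetric with $H\succeq I$, and let $F\in\mathbb Z^{n\times m}$. The entries of both are bounded by $U$ in absolute value. We approximate $H^{-1}F$ using sweeps over $H$. Put

$$K=U^3+1,\quad A=I+KH,\quad q=\lceil n/m\rceil,\quad T=4q+19,\quad P=K^T,\quad R=U^{6q+19}.$$

Thus $P\ge U^{19}R^2$. Since $A\equiv I\pmod K$, the matrix $A$ is invertible modulo $P$. Residues and base-$K$ digits are taken with least absolute value.

Let $B\in\mathbb Z^{n\times m}$, and let $V=\sum_{j<T}K^jV_j$ be an $m\times m$ integer matrix written in digits. *Lifting $BV$* is the recurrence

$$W_0=0,\qquad Z_j=(W_j+BV_j)\bmod K,\qquad W_{j+1}=(W_j+BV_j-AZ_j)/K,$$

for $0\le j<T$. The division is exact, and each step takes one sweep. With $Z=\sum_{j<T}K^jZ_j$ we have

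$$BV=AZ+PW_T.\tag{8}$$

By induction, the entries of $W_j$ are bounded by $m\max|B_{ik}|+n\max|A_{ik}|$. The matrix $Z$ is too long to store, so each digit $Z_j$ is used once and discarded.

The plan is to find a nonsingular $V$ with $O(q)$ digits for which $A^{-1}BV$ is integral. Lifting $BV$ then yields $A^{-1}B=ZV^{-1}$.

**Algorithm 3.1** (Block Solver)

*Step 1.* Draw $\Xi\in\mathbb Z^{n\times m}$ and $C\in\mathbb Z^{n\times(m+4)}$ with independent entries uniform in $\{0,\dots,U^7-1\}$. Set $B=U^{10}F+\Xi$.

*Step 2.* Lift $B$ (that is, take $V=I$) and accumulate $Y=C^TZ\bmod P$.

*Step 3.* Look for $m$ linearly independent vectors of norm at most $R$ in the lattice

$$\Gamma=\{(y,w)\in\mathbb Z^m\times\mathbb Z^{m+4}:\ w\equiv Yy\pmod P\}.$$

If $m\le\sqrt n$, try the first $m$ vectors of an LLL-reduced basis. Otherwise use exhaustive search. Let $V$ have their $y$-parts as columns. If the search fails or $V$ is singular, go to Step 1.

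*Step 4.* Lift $BV$ and accumulate $X=\big(\sum_{j<T}Z_j\lfloor K^jV^{-1}\rfloor\big)\bmod U^{10}$, with floors taken entrywise. If $W_T\ne0$, go to Step 1. Otherwise return $KU^{-10}X$.

We have $\|A^{-1}\|\le U^{-3}$, $\|B\|\le U^{12}$ and $\|C\|\le U^8$. Hence

$$\|A^{-1}B\|\le U^9,\qquad\|C^TA^{-1}B\|\le U^{17}.\tag{9}$$

Let $\Lambda=\{y\in\mathbb Z^m:A^{-1}By\in\mathbb Z^n\}$. The next proposition shows that the short vectors of $\Gamma$ come from $\Lambda$, and that there are enough of them.

**Proposition 3.1** *With probability at least $1/2$ over Step 1, both of the following hold.*

(i) *$\Gamma$ contains $m$ linearly independent vectors of norm at most $U^{5q+19}$.*

(ii) *Every $(y,w)\in\Gamma$ of norm at most $R$ satisfies $y\in\Lambda$ and $w=C^TA^{-1}By$.*

*Proof* The entries of $A$ are bounded by $2U^4$. So the group $\mathcal G=\mathbb Z^n/A\mathbb Z^n$ has order $\det A\le U^{5n}$. As $A$ is symmetric, the pairing $\langle g,h\rangle=g^TA^{-1}h\bmod1$ is well defined on $\mathcal G$. The order $o$ of $h$ is the least common denominator of $A^{-1}h$. Thus, for uniform $g$, the value $\langle g,h\rangle$ is uniform on $o^{-1}\mathbb Z/\mathbb Z$.

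Every class has a representative in $A[0,1)^n$, of $\ell_1$-norm at most $2n^2U^4$. Adding an independent uniform representative to a column $B_i$ or $C_i$ makes its class uniform. It changes the law of that column by at most $2n^2U^{-3}$ in total variation. There are at most $6n$ columns. At a cost of $0.01$ in probability, we may therefore treat their classes as independent and uniform. We exclude three events, each of which depends only on these classes. Put $\eta=U^{-5q-1}$ and $R'=2U^{17}R$.

*Event 1: for some $h\in\mathcal G$ of order at least $1/\eta$, all $\langle B_i,h\rangle$ are within $\eta$ of an integer.* Its probability is at most $U^{5n}(3\eta)^m\le0.03$.

*Event 2: some nonzero $h$ in the subgroup generated by the $B_i$ has $\langle C_i,h\rangle=0$ for all $i$.* This subgroup is a product of at most $m$ cyclic groups, so it has at most $o^m$ elements of order $o$. The probability is at most $\sum_{o\ge2}o^mo^{-m-4}<0.09$.

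*Event 3: for some integer $y$ with $\|y\|\le R$, the class of $By$ has order $o\ge P/R'$, and every $\langle C_i,By\rangle$ belongs to $\{Pk/o\bmod1:\ k\in\mathbb Z,\ |k|\le oR'/P\}$.* This set has at most $3oR'/P$ elements. The probability is at most $(3R)^m(3R'/P)^m\le18/U^2<0.01$.

Suppose that none of these events occurs. Let $y\in\mathbb Z^m$, and let $o$ be the order of $By$. The matrix $Z$ of Step 2 satisfies $AZ\equiv B\pmod P$, so $oZy$ is congruent to the integer vector $oA^{-1}By$. Therefore

$$oYy\equiv oC^TA^{-1}By\pmod P.\tag{10}$$

The dual lattice of $\Lambda$ is $\Lambda^*=\mathbb Z^m+B^TA^{-1}\mathbb Z^n$. Each of its vectors is congruent modulo $1$ to $(\langle B_i,h\rangle)_i$ for some $h$. If such a vector were nonzero with norm at most $\eta$, then $h$ would have order at least $1/\eta$, and Event 1 would occur. Banaszczyk's transference theorem (Ref. [17]) states that the successive minima satisfy $\lambda_1(\Lambda^*)\lambda_m(\Lambda)\le m$. So $\Lambda$ has $m$ independent vectors $y$ of norm at most $m/\eta$. By (9) and (10), the corresponding vectors $(y,C^TA^{-1}By)$ prove (i).

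Now let $(y,w)$ be as in (ii), and put $t=C^TA^{-1}By$. By (9) and (10), $o(t_i-w_i)=Pk_i$ for integers $k_i$ with $|k_i|\le oR'/P$. Since Event 3 does not occur, $o<P/R'$. Hence all $k_i$ vanish, and $t=w$ is integral. Since Event 2 does not occur, $By$ is zero in $\mathcal G$. This proves (ii). □

**Proposition 3.2** *Algorithm 3.1 returns $H^{-1}F$ with entrywise error at most $1/U$. It uses $O(nm\log U)$ bits and an expected $O(n/m)$ sweeps. Its expected time is polynomial in $n$ and $\log U$ if $m\le\sqrt n$, and is $2^{O(n\log U)}$ otherwise.*

*Proof* Suppose that the algorithm returns. By (8), $ZV^{-1}=A^{-1}B$. The sum in Step 4 thus differs from $A^{-1}B$ by at most $TmK\le U^5$ in each entry. By (9), its entries are smaller than $U^{10}/2$ in absolute value, so the sum equals $X$. Also $KA^{-1}=(H+I/K)^{-1}$ has norm at most $1$ and is within $1/K$ of $H^{-1}$. The entrywise error is therefore at most

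$$KU^{-5}+\sqrt n\,U^{-3}+\sqrt n\,U/K\le1/U.$$

Suppose next that the conclusions of Proposition 3.1 hold. Then exhaustive search succeeds by (i). The first $m$ vectors of an LLL-reduced basis have norm at most $2^{(2m+3)/2}\lambda_m(\Gamma)$ (Ref. [18], Proposition 1.12). If $m\le\sqrt n$, then $m\le q$ and this bound is at most $R$. By (ii), the vectors found lie in the graph of a linear map, so their $y$-parts are independent.

The matrix $A^{-1}BV$ is then integral, with entries bounded by $U^9R<P/2$. It is congruent modulo $P$ to the matrix $Z$ of Step 4, whose entries are also below $P/2$ in absolute value. The two are equal, and $W_T=0$. So each attempt takes at most $2T$ sweeps and succeeds with probability at least $1/2$.

The algorithm stores $O(nm)$ numbers of $O(\log U)$ bits and $O(m^2)$ numbers of $O(q\log U)$ bits, and $mq\le2n$. Proposition A.1 shows that Step 3 and the entries of $\lfloor K^jV^{-1}\rfloor$ can be computed in this space and in the stated time. □

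*Remark 3.1* Consider the matrix $H$ of (4), with $\tau$ and $w$ dyadic and of word length, and at most $M$ moderate right-hand sides. Multiply the systems by a sufficiently large power of two $2^{O(L)}$. Round the diagonal upward and the right-hand sides to integers. Since the original matrix satisfies $H\succeq I/2$, the change in the solutions can be made smaller than any prescribed $2^{-O(L)}$. Proposition 3.2 with $m=M$ thus solves the systems to any such accuracy, with $O(nM)$ words and an expected $O(n/M)$ sweeps. We call this operation a *block solve*.

## 4 Recentering Algorithm

This section shows how to reduce $\Delta$ by a constant factor with $O(\log n)$ block solves, provided that $\Delta=O(M)$.

By Proposition 2.3(ii), the unknown $\alpha^*$ has a part $v^*$ bounded in Euclidean norm and a part $h^*$ bounded in $\ell_1$-norm. A constant number of full residuals is enough for the first part. For the second we use random measurements

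$$g^Tr(\xi,\sigma)=g^T(\xi-1/w)-(H^{-1}E^Tg)^Td(\xi,\sigma),\qquad g\in\{-1,1\}^N.\tag{11}$$

The vectors $H^{-1}E^Tg$ do not depend on $(\xi,\sigma)$. They can be computed $M$ at a time, and they form the content of the cache.

Let $p$ be the least power of two with $p\ge\log_2N$. Put $k=5M$, $\nu=pk$, $J=200$ and $p'=p/(p-1)$. Define

$$\Psi(\zeta)=\max\{\zeta^Th-\tfrac12\|h\|_{p'}^2:\ \|h\|_{p'}\le k\}.$$

The maximizer is $h(\zeta)=\min\{\|\zeta\|_p,k\}\,(\zeta/\|\zeta\|_p)^{p-1}$, with $h(0)=0$. The function $\frac12\|\cdot\|_{p'}^2$ is strongly convex with modulus $1/(p-1)$ in the $p'$-norm. By the duality between strong convexity and smoothness (see Ref. [19]),

$$\Psi(\zeta+\gamma)\le\Psi(\zeta)+h(\zeta)^T\gamma+\tfrac p2\|\gamma\|_p^2.\tag{12}$$

Let $\delta=2^{-c_1L}$, where $c_1$ is a sufficiently large absolute integer. None of the moderate bounds below depends on $c_1$.

**Algorithm 4.1** (Recentering Round $\mathrm{RC}(\tau,w)$)

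*Initialization.* Set $v_1=\zeta_1=0$. Execute Steps 1 and 2 for $j=1,\dots,J$, and then Step 3.

*Step 1.* For $t=(j-1)\nu+1,\dots,j\nu$:

- (a) If $M$ divides $t-1$, draw independent uniform sign vectors $g_t,\dots,g_{t+M-1}$. Refill the cache with their vectors $H^{-1}E^Tg$ by a block solve.
- (b) Let $h_t=h(\zeta_t)$ and $\alpha_t=v_j+h_t$. Let $\xi_t>0$ solve $\xi_t-1/\xi_t=\alpha_t$, and let $r_t=r(\xi_t,1/\xi_t)$. Use (11) to compute a number $\tilde\theta_t$ within $\delta^2$ of $g_t^Tr_t$.
- (c) Draw $\chi_t$ uniformly from $\{0,\delta,\dots,1-\delta\}$. Set $\theta_t=\delta\lfloor\tilde\theta_t/\delta+\chi_t\rfloor$ and $\zeta_{t+1}=\zeta_t-\theta_tg_t/(8p)$.

*Step 2.* Let $\bar r_j$ be the mean of these $\nu$ residuals. By one block solve, compute a dyadic vector $\rho_j$ with $\|\rho_j-\bar r_j\|\le\delta$. Set $v_{j+1}=v_j-\rho_j/2$.

*Step 3.* Let $\bar w$ be the projection of $w\cdot\frac1{J\nu}\sum_t\xi_t$ on $[\omega,2]^N$. Return a dyadic $w^+\in[\omega,2]^N$ with $\|w^+-\bar w\|_\infty\le\delta$.

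Here $h_t,\alpha_t,\xi_t,r_t$ denote exact functions of the stored vectors $v_j$ and $\zeta_t$. The algorithm never forms $r_t$. It keeps approximate running sums of $\xi_t$ and $1/\xi_t$, which suffice for Step 2 because $r$ is affine.

**Proposition 4.1** *Algorithm RC uses $O(nM)$ words, $O(\log n)$ block solves and polynomial additional time. If $\Delta\le k$, then*

$$\mathbb E\,D(w^+,y(\tau))\le\Delta/8+10^{-4}/N.$$

*Proof* Since $w$ and $y(\tau)$ lie in $[\omega,2]^N$, the quantities $\Delta$ and $\alpha^*$ are moderate. We have $\|h_t\|\le k$, so Proposition 2.3(i) gives $\|r_t\|\le\|v_j\|+k+\|\alpha^*\|$. There are only $J$ updates of $v$. Hence all $v_j,\alpha_t,\xi_t,1/\xi_t,r_t,\zeta_t$ are moderate on every run, and the required accuracies are reached with words of $O(L)$ bits. The number of block solves is $J(5p+1)$.

The error in $\tilde\theta_t$ may depend on later sign vectors of the same block solve. The random rounding in (c) removes this dependence. Consider the *ideal* run, which uses the same random choices but replaces $\tilde\theta_t$ by $g_t^Tr_t$. As long as the two runs agree, the fresh variable $\chi_t$ makes their next values $\theta_t$ differ with probability at most $2\delta$. The final divergence is always moderate, so its expectations in the two runs differ by at most $2^{O(L)}\delta$.

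We now analyze the ideal run. There $g_t$ is independent of $(h_t,r_t)$, and $|\theta_t-g_t^Tr_t|\le\delta$.

Expanding $\|v_{j+1}-v^*\|^2$ and summing gives $\sum_j\rho_j^T(v_j-v^*)\le4\Delta+\frac14\sum_j\|\rho_j\|^2$. Multiply by $\nu$, and use $\|\rho_j\|^2\le2\|\bar r_j\|^2+2\delta^2$ and the convexity of the squared norm. We get

$$\nu\sum_j\bar r_j^T(v_j-v^*)\le4\nu\Delta+\tfrac12\sum_t\|r_t\|^2+2^{O(L)}\delta.\tag{13}$$

Since $\|h^*\|_{p'}\le\Delta\le k$, we have $\Psi(\zeta)\ge\zeta^Th^*-\Delta^2/2$. Also $\Psi(0)=0$ and $\|g_t\|_p^2=N^{2/p}\le4$. Summing (12) along the sequence $\zeta_t$ gives

$$\sum_t\theta_tg_t^T(h_t-h^*)\le4p\Delta^2+\tfrac14\sum_t\theta_t^2.$$

Take expectations, and use $\mathbb Eg_tg_t^T=I$ and $p\Delta\le\nu$. This yields

$$\mathbb E\sum_tr_t^T(h_t-h^*)\le4\nu\Delta+\tfrac12\mathbb E\sum_t\|r_t\|^2+2^{O(L)}\delta.\tag{14}$$

The left sides of (13) and (14) add up, in expectation, to $\mathbb E\sum_tr_t^T(\alpha_t-\alpha^*)$. By (7), the squared residuals cancel, and

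$$\mathbb E\,\frac1{J\nu}\sum_tD(\xi_t,\xi^*)\le\frac{8\Delta}J+2^{O(L)}\delta.$$

The same bound holds for $\mathbb E\,D(\bar w,y(\tau))$. Indeed, $D$ is convex in its first argument, and the projection moves each coordinate toward that of $y(\tau)$. Finally, $D(w^+,\bar w)\le N\delta^2/\omega^2\le1$. Proposition 2.2(i) gives $\mathbb E\,D(w^+,y(\tau))\le24\Delta/J+2^{O(L)}\delta$. The claim follows for $c_1$ large enough. □

## 5 Algorithm Model

The algorithm follows the central path with steps whose length is set by the memory. A relative increase of $\tau$ by $\sqrt{M/N}$ moves the central point by a divergence of at most $M$, which Algorithm RC can remove. A computable test certifies every step, so randomness affects only the cost.

Let $\ell=\lceil\log_8(1000k)\rceil$. Choose a power of two $\tau_0\le1$ such that $\tau_0\|\hat c\|\le1/4$ and $1/\tau_0$ is moderate.

**Algorithm 5.1** (Cached Path Following)

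*Data.* Problem (1) and an integer $1\le M\le n$.

*Initialization.* Set $\tau=\tau_0$ and $w=e$. Repeat Steps 1–3 while $\tau<4N2^L$, and then execute Step 4.

*Step 1.* Choose a dyadic $\tau'$ of word length with $\frac12\sqrt{M/N}\le\tau'/\tau-1\le\sqrt{M/N}$.

*Step 2.* Set $w'=w$. Replace $w'$ by $\mathrm{RC}(\tau',w')$, $\ell$ times in succession.

*Step 3.* Compute $\|r(e,e)\|$ for $(\tau',w')$ with error at most $0.01$. If the computed value exceeds $0.24$, go to Step 2. Otherwise set $(\tau,w)=(\tau',w')$.

*Step 4.* Compute $H^{-1}d(e,e)$ for $(\tau,w)$ with error at most $\delta$, and project it on $[-1,1]^n$. Return the point given by Proposition 2.1.

## 6 Complexity Analysis

**Theorem 6.1** *Let Problem (1) satisfy the assumptions of Sect. 1, and let $1\le M\le n$. Algorithm 5.1 terminates with probability one, and its output is always feasible with $f(x)\le f^*+2^{-L}$. It uses $O(nML)$ bits of memory, and its expected number of sweeps is*

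$$O\big((n/M)^{3/2}L\log^2n\big).$$

*Its expected time is polynomial in $n$ and $L$ if $M\le\sqrt n$, and is $2^{O(nL)}$ otherwise. For $M>\sqrt n$, a variant with the same memory and output guarantee runs in expected polynomial time and takes an expected $O(nM^{-1/2}L\log^3n)$ sweeps.*

*Proof* The current pair $(\tau,w)$ always satisfies $\|r(e,e)\|\le1/4$. Initially $E=G$, $H\succeq2I$ and $r(e,e)=\tau_0GH^{-1}\hat c$, so this follows from the choice of $\tau_0$. Afterwards it is enforced by Step 3.

At Step 4, the pair (6) with $\xi=\sigma=e$ is therefore nonnegative, and its inner product is $N-\|r\|^2$. By (3), the exact point $H^{-1}d(e,e)$ lies in the box and is $2^{-L-2}$-optimal for $\varphi$. Its computed approximation is $2^{-L-1}$-optimal, since $\nabla\varphi$ is moderate. Proposition 2.1 gives the output guarantee.

Consider one execution of Step 2, and let $\Delta_i$ be the value of $D(w',y(\tau'))$ after $i$ rounds. Propositions 2.3(iii) and 2.2 give $\Delta_0\le2+3M\le k$. Let $X_i=\Delta_i$ if $\Delta_0,\dots,\Delta_{i-1}\le k$, and let $X_i=0$ otherwise. By Proposition 4.1,

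$$\mathbb EX_i\le k8^{-i}+2\cdot10^{-4}/N.$$

If $\Delta_\ell>0.01$, then either $X_i>k$ for some $1\le i<\ell$, or $X_\ell>0.01$. Since $\ell\le5N$ and $8^\ell\ge1000k$, Markov's inequality bounds the probability of this by

$$\tfrac17+10^{-3}+0.1+0.01<\tfrac12.$$

If $\Delta_\ell\le0.01$, the test of Step 3 is passed by Proposition 2.3(iii). Each value of $\tau'$ thus needs at most two executions of Step 2 in expectation.

There are $O(L\sqrt{n/M})$ values of $\tau'$. Each execution of Step 2 has $O(\log n)$ rounds, and each round has $O(\log n)$ block solves. The expected total is $O(L\sqrt{n/M}\log^2n)$ block solves. Remark 3.1 and Propositions 3.2 and 4.1 give the bounds on sweeps, memory and time.

For the variant, divide the $M$ right-hand sides of each block solve into groups of size $\lfloor\sqrt n\rfloor$. Run Algorithm 3.1 on all groups during the same sweeps. This uses $O(nM)$ words and polynomial time per attempt. All groups have succeeded after an expected $O(\log n)$ attempts, each of which takes $O(\sqrt n)$ sweeps. □

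*Remark 6.1* The Hessian is used only through its products with blocks of integer vectors. Consider a feasible linear program $\min\{c^Tx:Ax=b,\ l\le x\le u\}$ with $L$-bit data and at most $2^L$ rows, which arrive in a stream. One pass computes such a product for $A^TA$. Applying the method to $c^Tx+2^{O(L)}\|Ax-b\|^2$ gives, within the same bounds on memory and passes, a point of the box with objective value at most $2^{-L}$ above the optimum and $\|Ax-b\|\le2^{-L}$.

The next result shows that a polynomial dependence on the ratio of matrix size to memory cannot be avoided. Its proof is in Appendix B.

**Theorem 6.2** *There is an absolute constant $c_0>0$ with the following property. Let $S\ge n$, and let the integer $P$ satisfy*

$$1\le P\le c_0\min\{\sqrt\kappa,\ (n^2/S)^{1/4}\}.$$

*Consider any randomized algorithm with $S$ bits of memory and at most $P$ sweeps. There is an instance of (1), with $L=O(\log n)$, $a=0$ and $Q$ positive definite of condition number at most $\kappa$, on which the algorithm returns a feasible point with $f(x)\le f^*+1$ with probability less than $2/3$.*

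In particular, for $S\le n^2/\kappa^2$, no use of the memory improves on the order $\sqrt\kappa$ that is familiar from accelerated gradient methods.

## 7 Application to SVM Training Problems

For labels $a\in\{-1,1\}^n$ and a positive integer $C$, the dual SVM problem is

$$\min\ \tfrac12x^TQx-e^Tx\qquad\text{s.t.}\quad a^Tx=0,\quad0\le x\le Ce.\tag{15}$$

We assume that the real matrix $Q$ is positive semidefinite with $|Q_{ij}|\le1$, as it is for the Gaussian kernel. A column evaluation returns the entries rounded to a prescribed number of binary places.

**Proposition 7.1** *Let $0<\varepsilon<1$, $1\le M\le n$ and $\lambda=\log(nC/\varepsilon)$. A feasible $\varepsilon$-optimal point of (15) can be found with $O(nM\lambda)$ bits of memory and an expected*

$$O\big(n\,(n/M)^{3/2}\lambda\log^2n\big)$$

*column evaluations, each to $O(\lambda)$ binary places. The expected time is polynomial if $M\le\sqrt n$.*

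*Proof* Let $\gamma$ be the largest power of two not exceeding $\varepsilon/(4n^2C^2)$. Round the entries of $Q$ to multiples of $\gamma$, and add $n\gamma I$. The resulting matrix is positive semidefinite and within $2n\gamma$ of $Q$ in norm. On the box, the objective changes by at most $\varepsilon/4$. Dividing the new objective by $\gamma$ gives an instance of (1) with $L=O(\lambda)$. By Theorem 6.1, the total error in (15) is at most $\varepsilon/2+\gamma2^{-L}\le\varepsilon$. □

For example, with the memory of about $\sqrt n$ columns, training takes polynomial time and $n^{7/4}$ column evaluations, up to logarithmic factors. The bound does not involve the kernel width, the spectrum of $Q$ or the number of support vectors.

These are worst-case results with large constants, and we do not claim that Algorithm 5.1 competes with existing codes. Theorem 6.2 concerns sweeps and general instances of (1). It does not cover columns requested in an arbitrary order, nor the special form (15). We also leave open whether the exponent $3/2$ can be attained in polynomial time for $M>\sqrt n$.

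## Appendix A: Technical Result

**Proposition A.1** *Consider $m\times m$ integer matrices with $\beta$-bit entries, where $\beta\ge\log_2(2m)$. Each of the following tasks can be performed with $O(m^2\beta)$ bits.*

(i) *Computing a determinant or one entry of an inverse, in polynomial time.*

(ii) *LLL reduction of a lattice basis, in polynomial time.*

(iii) *Finding a maximal linearly independent set among the lattice vectors of norm at most $R\le2^\beta$, in time $2^{O(m\beta)}$.*

*Proof* A determinant has $O(m\beta)$ bits. Compute it modulo one prime of $O(\log(m\beta))$ bits at a time, and combine the residues incrementally by the Chinese remainder theorem. Cramer's rule completes (i).

For (ii), run the algorithm of Ref. [18], storing only the basis. The proof of Proposition 1.26 there shows that the vector being processed has entries of $O(m\beta)$ bits, while all other basis vectors have entries of $O(\beta)$ bits. Each Gram–Schmidt quantity is a ratio of minors of the Gram matrix. These minors have $O(m\beta)$ bits, since at most one row and one column involve the long vector. Recompute them from the basis when needed, one prime at a time, as in (i).

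For (iii), enumerate the integer vectors of $[-R,R]^m$ with a counter of $O(m\beta)$ bits. Keep a vector if its norm is at most $R$, it belongs to the lattice, and it is independent of the vectors already kept. The last two tests reduce to (i). □

## Appendix B: Proof of Theorem 6.2

The notation is local. Let $W$ denote the $1$-Wasserstein distance, for the Euclidean metric on the unit sphere of $\mathbb R^d$ and for the Frobenius metric on $SO(d)$. Let $\sigma$ and $\pi$ be the uniform laws on these two spaces. There is an absolute constant $C_0$ such that, for $d\ge3$ and every law $\rho$ on $SO(d)$,

$$W(\rho,\pi)\le\sqrt{C_0\,\mathrm{KL}(\rho\|\pi)/d}.\tag{16}$$

This is the subgaussian concentration of $SO(d)$ (Ref. [22], Chapter 5), in the equivalent form given in Ref. [23].

*The instances.* Put $k=2P$ and $d=\lfloor n/(2k)\rfloor$. If $c_0$ is small, then $d\ge3$ and $d\ge n/(4k)$. Draw $A_1,\dots,A_k$ independently from $\pi$. Let $v_0$ be the first coordinate vector, and put $v_t=A_tv_{t-1}$. For $x_t,y_t\in\mathbb R^d$ consider

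$$\phi=\tfrac12\|x_1-v_0\|^2+\tfrac12\sum_{t\le k}\|y_t-A_tx_t\|^2+\tfrac12\sum_{t<k}\|x_{t+1}-y_t\|^2.$$

Add half the square of each of the remaining $n-2kd$ variables, and use the box $[-1,1]^n$. The minimum is zero, attained at $x_t=v_{t-1}$ and $y_t=v_t$. Summing the $2k$ residuals gives $\|y_k-v_k\|\le2\sqrt{k\phi}$.

An orthogonal change of variables in each block turns the quadratic part into that of a path with $2k$ edges and one fixed end. So the eigenvalues of the Hessian lie in $[1/(4k^2),4]$.

Let $\gamma$ be the largest power of two not exceeding $1/(300n^4)$. Round the Hessian to multiples of $\gamma$, and divide the objective by $\gamma$. This gives an instance of (1) with $L=O(\log n)$ and condition number at most $17k^2\le\kappa$. A feasible point with $f\le f^*+1$ has $\phi\le3n^2\gamma\le1/(64k)$, and hence

$$\|y_k-v_k\|\le1/4.\tag{17}$$

*The protocol.* The columns belonging to $x_t$ and $y_t$ depend only on $A_t$. List first the columns with even $t$, and then all the others. Give the matrices with even index to one player, and those with odd index to another.

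Suppose that the algorithm succeeds with probability at least $2/3$ on every instance. Fix its random bits so that it succeeds with probability at least $2/3$ over the $A_t$. The players simulate it by exchanging its memory $k$ times. Message $t$ is sent by the player who does *not* hold $A_t$. Let $\Pi_t$ denote the first $t$ messages. The output is a function of $\Pi_k$, which has at most $kS$ bits.

*One round.* Put $Z_t=(\Pi_t,A_1,\dots,A_{t-1})$. Let $\nu_t$ be the law of $v_t$ given $Z_t$, and put $w_t=\mathbb E\,W(\nu_t,\sigma)$. Since $\Pi_1$ is independent of $A_1$, we have $w_1=0$.

The inputs that produce a given transcript form a product set. Thus the inputs of the two players remain independent given $Z_t$. Let $\rho$ be the law of $A_{t+1}$ given $Z_t$. Passing to $Z_{t+1}$ reveals $A_t$ and a message sent by its holder, so this law does not change. Hence $\nu_{t+1}=\rho v_t$, where $\rho v$ is the law of $Av$ for $A\sim\rho$.

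The function $\Phi(v)=W(\rho v,\sigma)$ is $1$-Lipschitz, because rotations are isometries. Therefore

$$\mathbb E[\Phi(v_t)\mid Z_t]\le W(\nu_t,\sigma)+\int\Phi\,d\sigma.$$

Couple $A\sim\rho$ and $A'\sim\pi$ optimally. For every unit vector $v$ we have $A'v\sim\sigma$, and $\int\|(A-A')v\|\,d\sigma(v)\le\|A-A'\|_F/\sqrt d$. So $\int\Phi\,d\sigma\le W(\rho,\pi)/\sqrt d$. In terms of mutual information, the independence of the matrices gives

$$\mathbb E\,\mathrm{KL}(\rho\|\pi)=I(A_{t+1};Z_t)\le I(A_{t+1};\Pi_k\mid A_1,\dots,A_t)=:I_t.$$

By (16) and Jensen's inequality, $w_{t+1}\le w_t+\sqrt{C_0I_t}/d$. The chain rule gives $\sum_tI_t\le kS$, and consequently

$$w_k\le k\sqrt{C_0S}/d\le4k^2\sqrt{C_0S}/n.\tag{18}$$

*Conclusion.* The output block $y_k$ is a function of $Z_k$. The function $g(v)=\max\{0,\frac12-\|v-y_k\|\}$ is $1$-Lipschitz, and (17) gives $\mathbb E\,g(v_k)\ge1/6$.

A ball of radius $1/2$ contains at most one of the $2d$ signed columns of a rotation. Averaging over rotations shows that its $\sigma$-measure is at most $1/(2d)$. Hence $\int g\,d\sigma\le1/12$, and so $w_k\ge1/12$. On the other hand, (18) gives $w_k\le16c_0^2\sqrt{C_0}$. This is a contradiction if $c_0$ is small enough. □
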